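# Counting and Sampling Monotone Classifications of Two-Attribute Data with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized binary search for ordinal classification needs the number of monotone classifications of a pool of data points. Soons and Feelders computed this number for two attributes and two classes, and left open the case of more classes. We settle that counting problem. For $n$ points with two attributes and $k$ classes, the number can be approximated within a factor $1\pm\varepsilon$ in randomized time polynomial in $n$, $\log k$ and $1/\varepsilon$. An exactly uniform monotone classification can be drawn in expected time polynomial in $n$ and $\log k$. Both results use a recent approximation scheme for common bases of polymatroids. The exact number can be computed in time $n^{O(k)}$, and we prove that this cannot be improved to $g(k)\,n^{o(k)}$ unless the exponential time hypothesis fails. The exact algorithm can be conditioned on arbitrary answers of the oracle. The polynomial-time algorithms can be conditioned on the labels of a lower set, but we do not obtain them for arbitrary answers.

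**Keywords:** Ordinal classification, monotonicity constraints, order polynomial, approximate counting, exact sampling.

## 1 Introduction

Suppose that loan applicants are described by income and credit score, and are to be sorted into $k$ ordered grades. An applicant who is at least as good as another on both attributes should not receive a lower grade. If nothing else is known, it is natural to regard all gradings that obey this rule as equally likely. The active learning strategy called generalized binary search (GBS) [4] then asks for the grade of the applicant about whom it is most uncertain. To identify that applicant it must count monotone classifications, or sample from them.

This paper starts from the work of Soons and Feelders [19], who continued that of Barile and Feelders [1]. For two attributes and $k=2$ they count by dynamic programming. For larger $k$ they report that they found no efficient method, and they fall back on a heuristic. To sample they use coupling from the past [18], with no bound on the running time. Our results, all for two attributes, are:

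1. The number of monotone classifications has a fully polynomial randomized approximation scheme (FPRAS), even when $k$ is written in binary (section 3.2). Equivalently, the order polynomial of every poset of dimension two can be approximated at every positive integer.
2. The scheme extends to a family of non-uniform priors, in time polynomial in $k$. This gives relative approximations of lower tails in planar last passage percolation with independent, site-dependent, log-concave weights (section 3.3).
3. Exactly uniform monotone classifications can be generated in expected polynomial time (section 4).
4. The exact count takes time $n^{\Theta(k)}$ under the exponential time hypothesis (sections 3.1 and 5).

For arbitrary partial orders, approximating the count is equivalent to the open problem #BIS already when $k=2$ [8]. The algorithm of Liu and Yin [14] for #BIS is subexponential but not polynomial. For two attributes, exact counting is #P-hard when $k$ is part of the input. This follows from Dittmer and Pak [5], since the leading coefficient of the order polynomial determines the number of linear extensions. It says nothing about the dependence on a small $k$. When $k$ is a sufficiently large polynomial in $n$ and $1/\varepsilon$, volume approximation [7] applies.

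Items 1–3 use an FPRAS for common integer bases of two polymatroids, from a 2026 preprint of OpenAI [17]. It extends the FPRAS for two matroids [16], a problem also solved by Chen and Liu [3]. If the diagram of the order is planar after adding a least and a greatest element, monotone classifications are integer flows [15], and [17] applies directly. Two-attribute orders are in general far from planar: they include all complete bipartite orders. Inserting extra points to make the diagram planar changes the count.

Our contribution is a representation that avoids this difficulty. We record the jumps of a classification instead of its labels, and read the constraints on the jumps in the conjugate order. The ingredients are Stanley's transfer map [20] and the idea behind Fulkerson's proof of Dilworth's theorem [10]. Chen and Liu [3] likewise use an auxiliary matroid to count objects once each, however many witnesses they have. The lower bound in item 4 does not depend on [17].

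## 2 Preliminaries

Let $X$ be a set of $n$ distinct points in the plane, with $x\preceq y$ if $x$ is at most $y$ in both coordinates. This is the *incomplete matrix order* of [19]. Repeated attribute vectors must share their label, so we merge them. We replace the coordinates by their ranks.

A *monotone classification* is a map $f:X\to\{1,\dots,k\}$ such that $x\preceq y$ implies $f(x)\le f(y)$. We assume $k\ge2$, put $K=k-1$, and write $\Omega(X,k)$ for the number of these maps. For a vector $z$ and a set $S$ we write $z(S)=\sum_{e\in S}z(e)$. Finally, $\mathbb N=\{0,1,\dots\}$ and $u_+=\max(u,0)$.

Let $<_1$ be the lexicographic order that compares first coordinates first, and $<_2$ the one that compares second coordinates first. Then $x\prec y$ exactly when $x<_1y$ and $x<_2y$. Conversely, every intersection of two linear orders is an incomplete matrix order. The *conjugate order* [6] is
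$$x\lhd y\iff x<_1y\ \text{ and }\ y<_2x .$$
Two distinct points are comparable in exactly one of $\prec$ and $\lhd$. Hence the chains of $\prec$ are the antichains of $\lhd$. The word *chain* will always refer to $\prec$. For $A\subseteq X$ we put
$$N(A)=\{y\in X: x\lhd y\text{ for some }x\in A\}.$$

An integer *polymatroid* on a finite set $E$ is a nondecreasing submodular function $r:2^E\to\mathbb N$ with $r(\varnothing)=0$. A *base* is a vector $z\in\mathbb N^E$ with $z(E)=r(E)$ and $z(S)\le r(S)$ for all $S\subseteq E$.

**Theorem A** (OpenAI [17]). *Let $r_1,r_2$ be integer polymatroids on $E$, given by value oracles, with $r_1(E)=r_2(E)=R$. For rational $\varepsilon,\delta\in(0,1)$, a randomized algorithm estimates the number of common bases within a factor $1\pm\varepsilon$ with probability at least $1-\delta$. It uses fair random bits. On every execution, its numbers of oracle calls and bit operations are polynomial in $|E|$, $\log R$, $1/\varepsilon$, $\log(1/\delta)$ and the encoding length of $\varepsilon$ and $\delta$.*

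We need two kinds of polymatroid.

- A *block* is a set of elements $e$ with capacities $u_e\in\mathbb N$ and a total $T\le\sum_e u_e$. Its rank function is $\min\{T,\sum_{e\in S}u_e\}$. Its bases are the integer vectors with $0\le z(e)\le u_e$ that sum to $T$.
- A *coverage function* is a positive integer multiple of $|\Gamma(S)|$, where $\Gamma(S)=\bigcup_{e\in S}\Gamma(e)$ for given sets $\Gamma(e)$.

Both are submodular. A direct sum of polymatroids is a polymatroid, and its bases consist of one base of each summand.

## 3 Counting Monotone Classifications

We first treat a fixed number of classes. Section 3.2 contains the main result.

### 3.1 A Fixed Number of Classes

After some queries, each point $x$ has an interval $[\ell_x,h_x]$ of labels that remain possible. The classifications that respect these intervals can be counted by a straightforward sweep.

Process the points in the order $<_1$. The state is a function $\varphi$ on $\{1,\dots,n\}$. Its value $\varphi(j)$ is the largest label given so far to a point whose rank in $<_2$ is at most $j$, or 1 if there is no such point. Let the next point $x$ have rank $r$ in $<_2$. The points below $x$ are exactly the processed points of smaller rank. So $x$ may take any label $c\in[\ell_x,h_x]$ with $c\ge\varphi(r)$. This choice replaces $\varphi(j)$ by $\max\{\varphi(j),c\}$ for all $j\ge r$.

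We store the number of partial classifications that lead to each state. A state is nondecreasing, so it is determined by $K$ thresholds in $\{0,\dots,n\}$. This proves the following.

**Theorem 1.** *For two attributes, the number of monotone classifications that respect given label intervals can be computed exactly in time $(n+1)^{k-1}\,\mathrm{poly}(n,k)$.*

One step of GBS needs at most $nk$ such counts, so it takes polynomial time for every fixed $k$. Section 5 shows that the exponent must grow linearly with $k$, assuming the exponential time hypothesis.

### 3.2 Any Number of Classes

The *jump* of a monotone classification $f$ at $x$ is the amount by which $f(x)$ exceeds the smallest label that the points below $x$ permit:
$$m(x)=f(x)-\max\big(\{1\}\cup\{f(y):y\prec x\}\big).\tag{1}$$
The map $f\mapsto m$ is a bijection onto
$$J=\{m\in\mathbb N^X:\ m(C)\le K\text{ for every chain }C\}.$$
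Using the conjugate order, the constraints of $J$ can be rewritten as
$$m(A)-m(N(A))\le K\qquad\text{for all }A\subseteq X.\tag{2}$$
This is Hall's condition for a transportation problem in which each point $x$ both sends and receives $m(x)$ units. One polymatroid can express that the transportation problem is feasible. A second can express that the amounts sent and received agree. The transportation plans themselves are never counted.

We allow integer bounds $0\le\alpha_x\le\beta_x\le K$ on the jumps. The choice $\alpha_x=0$, $\beta_x=K$ imposes no restriction. The ground set is
$$E=\{\sigma\}\cup\{x^+,x^-:x\in X\}.$$

The polymatroid $r_1$ is a direct sum of blocks, each with total $K$. One block consists of $\sigma$, with capacity $K$. For each $x$ there is a block $\{x^+,x^-\}$, with capacities $\beta_x$ and $K-\alpha_x$ respectively.

The polymatroid $r_2$ is the coverage function $r_2(S)=K\,|\Gamma(S)|$, where $0$ is a new symbol and
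$$\Gamma(\sigma)=X\cup\{0\},\qquad\Gamma(x^+)=N(\{x\})\cup\{0\},\qquad\Gamma(x^-)=\{x\}.$$
Both polymatroids have total rank $(n+1)K$. Appendix A shows that their common bases correspond one-to-one to the vectors $m\in J$ with $\alpha\le m\le\beta$. Both rank functions are easy to evaluate, so Theorem A gives our main result.

**Theorem 2.** *Let $X$ be a set of $n$ points with two attributes, and let $k$ be given in binary. Then $\Omega(X,k)$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time polynomial in $n$, $\log k$, $1/\varepsilon$ and $\log(1/\delta)$. The same holds for the number of monotone classifications whose jumps satisfy given bounds $\alpha\le m\le\beta$.*

As an example, take $u=(1,2)$, $v=(2,1)$, $w=(3,3)$ and $k=3$. Then $u,v\prec w$, and the only conjugate relation is $u\lhd v$. Table 1 lists the sets that define $r_2$. For $A=\{u,v,w\}$, condition (2) reads $m(u)+m(w)\le2$. For $A=\{v,w\}$ it reads $m(v)+m(w)\le 2$. The other conditions follow from these two. The values $m(w)=0,1,2$ leave $9$, $4$ and $1$ possibilities, so there are 14 monotone classifications.

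| $x$ | $N(\{x\})$ | $\Gamma(x^+)$ | $\Gamma(x^-)$ |
|---|---|---|---|
| $u$ | $\{v\}$ | $\{v,0\}$ | $\{u\}$ |
| $v$ | $\varnothing$ | $\{0\}$ | $\{v\}$ |
| $w$ | $\varnothing$ | $\{0\}$ | $\{w\}$ |

*Table 1: The sets defining $r_2$ in the example.*

### 3.3 Non-uniform Priors

GBS is defined for any prior on the hypotheses [4]. A prior that favors few or small jumps is obtained by giving $f$ the weight $\prod_x w_x(m(x))$. We call $w_x:\{0,\dots,K\}\to\mathbb Q_{\ge0}$ *log-concave* if its support is a nonempty interval on which $\ln w_x$ is concave.

**Theorem 3.** *For two attributes and log-concave weights $w_x$ given as tables, the sum*
$$W=\sum_{m\in J}\ \prod_{x\in X}w_x(m(x))$$
*can be estimated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$. The time is polynomial in $n$, $k$, the bit length of the tables, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix B.

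The theorem also has a use outside classification. Place independent $\mathbb N$-valued random variables $\xi_x$ on the points, and suppose that the tables $w_x(j)=P(\xi_x=j)$, $j\le K$, are rational and log-concave. Then
$$W=P\big(\max_C\xi(C)\le K\big),$$
where $C$ ranges over chains. This is the lower tail of the last passage time. Theorem 3 approximates it with small relative error, however small it is. The laws at different sites need not be related. For instance, they may be geometric or Bernoulli with arbitrary rational parameters.

## 4 Drawing a Uniform Monotone Classification

The bounds in Theorem 2 let us choose the jumps by repeated halving of their ranges, with probabilities proportional to estimated counts. A final rejection step, due to Jerrum, Valiant and Vazirani [12], cancels the estimation errors whenever all estimates are accurate. The remaining bias is exponentially small. We remove it by an exhaustive computation that is run very rarely, a device also used by Göbel, Liu, Manurangsi and Pappik [11]. Appendix C contains the details.

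**Theorem 4.** *For two attributes, an exactly uniform monotone classification can be generated in expected time polynomial in $n$ and $\log k$. The same holds under any bounds $\alpha\le m\le\beta$ on the jumps that some monotone classification satisfies.*

By Hoeffding's inequality, $O(\varepsilon^{-2}\log(nk/\delta))$ samples give every class probability of every point to within $\varepsilon$, with probability at least $1-\delta$. GBS bases its first query on these probabilities.

By (1), the labels on a lower set determine the jumps on it, and conversely. So Theorems 2 and 4 also apply after the labels of a lower set have been revealed. Other answers can be handled by rejection, with an expected $1/\rho$ samples per accepted sample if their prior probability is $\rho$. This is polynomial only when $1/\rho$ is.

## 5 The Cost of an Exact Count

The exponential time hypothesis (ETH) states that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

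**Theorem 5.** *Computing $\Omega(X,k)$ exactly for two attributes is #W[1]-hard with parameter $k$, under Turing reductions. Unless ETH fails, it cannot be done in time $g(k)\,n^{o(k)}$ for any computable function $g$.*

The proof, in Appendix D, reduces from counting independent sets of size $K$ in a graph. Each vertex becomes a wire, and every two wires cross once. The $K$ boundaries between the classes select $K$ wires. Interpolation supplies negative weights, which make the boundaries follow their wires through the crossings and cancel every selection that contains an edge.

## 6 Conclusion

For two attributes, the counting problem left open by Soons and Feelders has two answers. An exact count needs an exponent linear in the number of classes, assuming ETH. An approximate count and an exact sample take polynomial time for any number of classes. The polynomial in Theorem A has a large degree, so these are statements about complexity, and we report no experiments.

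One question remains open here. We have not shown how to approximate the count in polynomial time when $k$ is unbounded and the oracle has labeled arbitrary points. Such labels bound the sum of the jumps along partial chains, and our polymatroids do not express these bounds. We therefore obtain a complete polynomial-time implementation of GBS only for fixed $k$.

## Appendix A

Here we prove Theorem 2.

**Proposition 1** (Stanley's transfer map [20]). *Formula (1) defines a bijection from the monotone classifications to $J$.*

*Proof.* A monotone map $f:X\to\{1,2,\dots\}$ has nonnegative jumps. Conversely, for any $m\in\mathbb N^X$, solving (1) for $f(x)$ along a linear extension gives a unique map $f$, which is positive and monotone. By induction,
$$f(x)=1+\max\{m(C): C\text{ is a chain with greatest element }x\}.$$
Hence $f\le k$ everywhere if and only if $m\in J$. ∎

**Proposition 2.** *A vector $m\in\mathbb N^X$ belongs to $J$ if and only if it satisfies (2).*

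*Proof.* Let $m\in J$ and $A\subseteq X$. The set $A\setminus N(A)$ consists of the $\lhd$-minimal elements of $A$. It is an antichain of $\lhd$, and hence a chain. Since $m\ge0$,
$$m(A)-m(N(A))\le m(A\setminus N(A))\le K.$$

Conversely, assume (2) and let $C$ be a chain. No two elements of $C$ are related by $\lhd$, so $C$ and $N(C)$ are disjoint. Put $A=C\cup N(C)$. By transitivity of $\lhd$ we have $N(A)=N(C)$. Thus $m(C)=m(A)-m(N(A))\le K$. ∎

**Proposition 3.** *The common bases of $r_1$ and $r_2$ are exactly the vectors*
$$z(\sigma)=K,\qquad z(x^+)=m(x),\qquad z(x^-)=K-m(x)\tag{3}$$
*with $m\in J$ and $\alpha\le m\le\beta$.*

*Proof.* The bases of $r_1$ are the vectors (3) with $m$ an integer vector and $\alpha\le m\le\beta$. In particular $0\le m\le K$ and $z(E)=(n+1)K=r_2(E)$. It remains to decide when $z(S)\le r_2(S)$ for all $S$.

If $\sigma\in S$, then $r_2(S)=z(E)$ and the inequality holds. Otherwise write
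$$S=\{x^+:x\in A\}\cup\{x^-:x\in B\}.$$
If $A$ is empty, then $z(S)\le K|B|=r_2(S)$. If $A$ is nonempty, then $\Gamma(S)=\{0\}\cup N(A)\cup B$, and
$$
\begin{aligned}
r_2(S)-z(S)&=K+K|N(A)\cup B|-m(A)-K|B|+m(B)\\
&=K-m(A)+K|N(A)\setminus B|+m(B)\\
&\ge K-m(A)+m(N(A)).
\end{aligned}
$$
The last step uses $0\le m\le K$, and it is an equality for $B=N(A)$. So $z$ is a base of $r_2$ exactly when (2) holds. Proposition 2 completes the proof. ∎

The ground set has $2n+1$ elements, and the total rank has $O(\log n+\log k)$ bits. Theorem 2 now follows from Propositions 1 and 3 and Theorem A.

## Appendix B

Here we prove Theorem 3. We first insert simple factors into the count, and then approximate the weights by products of them.

Fix an integer $M\ge2K$. For $j\in\{0,\dots,K\}$, call $M-(m-j)_+$ a *falling factor* and $M-(j-m)_+$ a *rising factor*. Both are functions of $m\in\{0,\dots,K\}$.

**Proposition 4.** *Suppose that each $F_x$ is a product of $q_x\ge1$ falling factors and $q_x$ rising factors. Then*
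$$\sum_{m\in J,\ \alpha\le m\le\beta}\ \prod_xF_x(m(x))$$
*is the number of common bases of two explicit polymatroids on $2n+1+4\sum_xq_x$ elements.*

*Proof.* Fix $x$, and write $q=q_x$ and $m=m(x)$. List the factors of $F_x$ so that they alternate, starting with a falling one. For the $i$th factor, create a group $G_i$ of two new elements, with capacities $M-1$ and $2M$. If the factor has parameter $j$, the *target* of $G_i$ is
$$M-1+j-m\ \text{ (falling)},\qquad M-1-j+m\ \text{ (rising)}.$$
Each target $\tau$ lies in $[0,2M]$. It can be divided between the two elements in $\min\{\tau,M-1\}+1$ ways, which is the value of the factor.

Let $G_0=\{x^+\}$ and $G_{2q+1}=\{x^-\}$, with their old capacities and with targets $m$ and $K-m$. The targets of two consecutive groups have a sum that does not depend on $m$. We can therefore make $G_i\cup G_{i+1}$ a block whose total is this sum.

In $r_1$, replace the block $\{x^+,x^-\}$ by the blocks with $i$ even. To $r_2$, add the blocks with $i$ odd as direct summands. Both total ranks increase by the sum of the targets of $G_1,\dots,G_{2q}$.

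In a common base with $z(x^+)=m$, the block totals force $G_1,G_2,\dots,G_{2q+1}$ in turn to meet their targets. In particular $z(x^-)=K-m$. By Proposition 3, the constraints on the original elements then say exactly that the vector of jumps lies in $J$ and between $\alpha$ and $\beta$. The only remaining choices are the divisions within the groups. ∎

Let $[\alpha_x,\beta_x]$ be the support of $w_x$, and let $\mu_x$ maximize $w_x$. Choose an integer $\Lambda\ge1$, polynomial in the bit length of the tables, that bounds every $|\ln w_x(j+1)-\ln w_x(j)|$ on the supports. By concavity, for $m$ in the support,
$$\ln\frac{w_x(m)}{w_x(\mu_x)}=-\sum_{j=\mu_x}^{\beta_x-1}d_j\,(m-j)_+-\sum_{j=\alpha_x+1}^{\mu_x}d'_j\,(j-m)_+ .$$
There are at most $K$ terms, and all coefficients lie in $[0,\Lambda]$.

Put $M=\lceil12n\Lambda K^3/\varepsilon\rceil$. For a term with coefficient $d$, compute $c\in\mathbb N$ with $|c-dM|\le1$, and put $c$ copies of the corresponding factor into $F_x$. We have $|\ln(1-y)+y|\le y^2$ for $0\le y\le\frac12$. So for $0\le u\le K$,
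$$\Big|c\ln\Big(1-\frac uM\Big)+du\Big|\le\frac{cK^2}{M^2}+\frac KM\le\frac{3\Lambda K^2}{M}.$$
Over all $nK$ or fewer terms, these errors add up to at most $\varepsilon/4$.

The falling factor with $j=K$ and the rising factor with $j=0$ both equal $M$. We add copies of them until $F_x$ has the form required by Proposition 4. The sum in that proposition, multiplied by $\prod_xw_x(\mu_x)M^{-2q_x}$, is then within a factor $e^{\pm\varepsilon/4}$ of $W$. All $q_x$ are polynomially bounded. Theorem A with accuracy $\varepsilon/4$ now gives Theorem 3.

## Appendix C

Here we prove Theorem 4. By Proposition 1 it suffices to generate a uniform element of $J$ within a given box $[\alpha,\beta]$.

Split a box by halving its first interval that contains more than one integer. This produces a binary tree of depth at most $D=n\lceil\log_2k\rceil$. Since $J$ is closed downward, a box meets $J$ exactly when its lower corner belongs to $J$, which is easy to test. Delete the boxes that do not meet $J$. The leaves are then the vectors to be sampled. Let $Z\le2^D$ be their number.

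A *basic estimate* for a box is the maximum of 1 and the output of Theorem 2, with $\varepsilon=1/(8D)$ and $\delta=1/16$. It uses at most $b$ random bits, where $b$ is polynomial in $n$ and $\log k$. An *estimate* is the median of $t$ independent basic estimates, for an odd $t$ chosen below. We call it *accurate* if it is within a factor $1\pm\varepsilon$ of the count. It is inaccurate with probability at most $2^t16^{-t/2}=2^{-t}$.

A *trial* consists of three steps.

1. Obtain an estimate $Y$ for the root.
2. Walk down to a leaf. At a node with two children, obtain fresh estimates for both and move to each with probability proportional to its estimate. Let $p$ be the product of the probabilities of the moves made.
3. Output the leaf with probability $\min\{1,1/(2Yp)\}$, and fail otherwise.

Let $\lambda(m)$ be the probability that a trial outputs $m$, and let $\theta=\mathbb E[1/(2Y)]$.

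**Proposition 5.** *We have $0\le\theta-\lambda(m)\le2^{D-t}$ for every leaf $m$, and $Z\theta\ge2/9$.*

*Proof.* Imagine that the estimates at all nodes are drawn in advance. Let $p_m$ be the resulting probability of walking to $m$. Then $\lambda(m)=\mathbb E[\min\{p_m,1/(2Y)\}]\le\theta$.

At most $2D+1$ estimates enter $Y$ and $p_m$. If all are accurate, each move has at least $1-2\varepsilon$ times its ideal probability. Then $p_m\ge(1-2\varepsilon D)/Z=3/(4Z)$ and $Y\ge7Z/8$, so $p_m>1/(2Y)$. Since always $Y\ge1$,
$$\theta-\lambda(m)\le\tfrac12(2D+1)2^{-t}\le2^{D-t}.$$
Finally, $Y\le9Z/8$ with probability at least $\frac12$, which gives $Z\theta\ge2/9$. ∎

The numbers $\theta$ and $\lambda(m)$ can be computed exactly by exhaustive search. For each node, run through the $2^b$ random strings to find the law of a basic estimate. The median takes values in the same set, and its law is given by binomial sums. For each leaf, sum over the at most $2^{b(2D+1)}$ tuples of values of the relevant estimates.

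This takes time at most $2^{H}t^{O(1)}$, where $H\ge1$ is a polynomial in $n$ and $\log k$ that does not depend on $t$. We may take $H$ large enough to cover also the expected cost of one draw from a distribution computed from these numbers. Put $\eta=2^{-H}$, and let $t$ be the least odd integer with $t\ge H+2D$. By Proposition 5,
$$\sum_m(\theta-\lambda(m))\le2^{2D-t}\le\eta.$$

A *round* runs a trial with probability $1-\eta$. Otherwise it performs the exhaustive computation, outputs each $m$ with probability $(1-\eta)(\theta-\lambda(m))/\eta$, and fails with the remaining probability. These probabilities sum to at most 1 by the last display.

A round therefore outputs every leaf with the same probability $(1-\eta)\theta$, and it succeeds with probability at least $1/9$. Its expected time is polynomial: the exhaustive branch contributes $\eta\,2^Ht^{O(1)}=t^{O(1)}$, and choices with rational probabilities can be made exactly with fair bits in expected time polynomial in their length. Repeating rounds until one succeeds proves Theorem 4.

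## Appendix D

Here we prove Theorem 5. A *planar network* is a plane acyclic directed multigraph with one source and one sink, both on the outer face. A *$K$-flow* is a nonnegative integer flow of value $K$ from the source to the sink.

**Proposition 6** (cf. [15]). *From a planar network one can compute in polynomial time a two-attribute set $X$, with one point per inner face, such that the number of $K$-flows is $\Omega(X,K+1)$.*

*Proof.* Draw the source on the left and the sink on the right, and split the outer face into a lower and an upper face. For each edge, draw an arc from the face on its right to the face on its left. This dual graph is again a planar network, with the lower face as source and the upper face as sink [21]. The reachability order of a planar network is the intersection of two linear orders that can be computed in polynomial time [13]. Let $X$ be the restriction of this order to the inner faces.

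By planar duality, the $K$-flows are the differences along the arcs of integer functions on the faces that equal 0 on the lower face, equal $K$ on the upper face, and never decrease along an arc. After adding 1, these functions are exactly the monotone classifications of $X$ with $K+1$ classes. ∎

Give an edge that carries flow $\phi$ the weight $1$, $-1$ or $0$, according as $\phi=0$, $\phi=1$ or $\phi\ge2$. The *signed count* of a network is the sum, over its $K$-flows, of the product of the edge weights.

**Proposition 7.** *The signed count of a planar network with $e$ edges can be computed in polynomial time from $Ke+1$ values $\Omega(X,K+1)$, where each $X$ has $O(Ke^2)$ points.*

*Proof.* Replace every edge by $c$ parallel edges. The number of $K$-flows becomes
$$Q(c)=\sum_\phi\ \prod_a\frac{c(c+1)\cdots(c+\phi(a)-1)}{\phi(a)!},$$
where $\phi$ ranges over the $K$-flows and $a$ over the edges of the original network. That network is acyclic, so $\phi(a)\le K$, and $Q$ is a polynomial of degree at most $Ke$. Proposition 6 gives $Q(1),\dots,Q(Ke+1)$, and interpolation gives $Q(-1)$. At $c=-1$, the factor of an edge is its weight as defined above. ∎

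Call a single edge a *negative link*, and a path of two edges a *positive link*. Only flows 0 and 1 on a link contribute. A unit of flow has weight $-1$ on a negative link and $+1$ on a positive link.

A *gate* has an upper and a lower input vertex, an upper and a lower output vertex, and a center. A negative link, the *bypass*, joins each input to the output on the same side. Positive links join both inputs to the center, and the center to both outputs.

In a *blocking gate* the center is a single vertex. In a *passing gate* it is a positive link, entered at its tail and left at its head, so at most one unit passes through it. Both gates are planar, with the bypasses along the top and the bottom. Table 2 gives their total weights when each input and output carries at most one unit.

| Units entering | Units leaving | Blocking gate | Passing gate |
|---|---|---|---|
| none | none | $1$ | $1$ |
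| one | same side | $0$ | $0$ |
| one | opposite side | $1$ | $1$ |
| two | both sides | $0$ | $-1$ |

*Table 2: Total weight of the flows inside a gate.*

A single unit that stays on its side uses either the bypass or the center, for a total of $-1+1=0$. A single unit that changes sides must use the center. With two units, the flow is determined by the set of bypasses used. The four choices have weights $1,-1,-1,1$, and a passing gate excludes the choice with no bypass. This verifies the table.

**Proposition 8.** *From a graph $G$ with $\nu\ge2$ vertices one can construct a planar network with $O(\nu^2)$ edges whose signed count is $(-1)^{\binom K2}$ times the number of independent sets of size $K$ in $G$.*

*Proof.* Draw one wire from left to right for each vertex of $G$, so that every two wires cross exactly once. For example, reverse their order by adjacent transpositions. Join the left ends to the source and the right ends to the sink. Replace the crossing of wires $u$ and $v$ by a blocking gate if $uv$ is an edge of $G$, and by a passing gate otherwise. Replace every wire segment outside the gates by a positive link.

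Fix the flows on the segments, each of which must be 0 or 1. The sum over the flows inside the gates is then a product of entries of Table 2. It vanishes unless the flow is constant along every wire. In that case the flow selects a set of $K$ wires, and both units are present at exactly the $\binom K2$ gates where two selected wires cross. The product is $0$ if the set contains an edge of $G$, and $(-1)^{\binom K2}$ otherwise. ∎

We may assume $K\le\nu$. By Propositions 7 and 8, the independent sets of size $K$ can be counted from $O(\nu^3)$ values $\Omega(X,K+1)$ with $|X|=O(\nu^5)$. Counting these sets is #W[1]-hard [9]. Unless ETH fails, even their existence cannot be decided in time $g(K)\,\nu^{o(K)}$ for any computable $g$ [2]. This proves Theorem 5.
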